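# Randomization Inference under Interference with Self-Normalized Gaussian Tail Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for experiments with interference usually rest on central limit theorems that restrict the network. We show that one side of the normal approximation has an exact finite-sample counterpart. Suppose that treatments are assigned independently, outcomes are non-negative, and a unit is exposed when a known neighbourhood is fully treated. Then the Horvitz-Thompson Wald lower bound has at least its nominal coverage once the largest observed cluster of weighted outcomes is subtracted. This holds for every network, sample size and confidence level, without an upper bound on the outcomes. We also prove a companion inequality for non-negative variables with an arbitrary dependency graph. For bounded outcomes, it yields intervals for the global average treatment effect under independent or complete randomization. They use an uncentred variance estimator, an observed correction term, and the multiplier 2.04 in place of 1.96 at the 95% level. A third inequality, for independent assignment and bounded outcomes, allows centring and uses the Aronow-Samii variance estimator. Its multiplier is 2.39, and its correction depends on the worst-case overlap of neighbourhoods.

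## 1. Introduction

The design-based analysis of an experiment treats outcomes as fixed and draws all probability statements from the known assignment mechanism. Unbiased estimation works at every sample size in this framework, but confidence intervals are commonly justified by a limit theorem. Freidling (2026) replaces the limit theorem with concentration inequalities for the standard designs without interference.

That article leaves two difficulties open. First, its variance-adaptive 95% intervals remain 39% to 46% wider than the Wald interval in large samples. Second, it does not obtain a self-normalized inequality for dependent assignments, and it calls for better tools to handle dependence.

Dependence is particularly severe when units interfere with each other. Suppose that the outcome of unit $i$ depends on the treatments in a known set $N_i$. Let $Y_i(1)$ be its outcome when all of $N_i$ is treated, let $I_i$ indicate this event, and write $\pi_i=\mathbb E[I_i]$ and $\pi_{ij}=\mathbb E[I_iI_j]$. The estimators of Horvitz and Thompson (1952) for the total $\theta=\sum_iY_i(1)$ and for the variance are

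$$\hat\theta=\sum_iX_i,\qquad \hat V=\sum_{i,j}\Big(1-\frac{\pi_i\pi_j}{\pi_{ij}}\Big)X_iX_j,\qquad\text{where } X_i=\frac{I_iY_i(1)}{\pi_i}.$$

The weights grow exponentially with $|N_i|$, and overlapping neighbourhoods make the summands arrive in clusters. The distribution of $\hat\theta$ can therefore be far from normal, and $\hat V$ need not be close to its mean.

In this article, we prove that the studentized estimator nevertheless obeys a Gaussian tail bound. Define the largest observed cluster as

$$\hat M=\max_{i:\,X_i>0}\ \sum_{j:\,N_j\cap N_i\neq\emptyset}X_j .$$

If the treatments are independent and $Y_i(1)\ge0$, then

$$\mathbb P\big(\hat\theta-\theta>z\,\hat V^{1/2}+\hat M\big)\le1-\Phi(z)\qquad\text{for all }z\in\mathbb R, \tag{1}$$

where $\Phi$ is the standard normal distribution function. The inequality contains no further constants and places no condition on the network. It shows that the Wald lower bound needs a correction by at most one observed cluster.

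Contrasts involve exposures that exclude each other, and centred outcomes have both signs. We prove two further inequalities for these situations. Their tails are somewhat larger than the Gaussian tail, and the resulting intervals require bounded outcomes.

### 1.1. Related Work

Aronow and Samii (2017) develop Horvitz-Thompson (HT) inference under interference, with asymptotic coverage. Tchetgen Tchetgen and VanderWeele (2012) give Hoeffding-type intervals when interference is confined to groups. The inequalities of Janson (2004) apply to general dependency graphs, at a cost governed by the fractional chromatic number. Berry-Esseen bounds under local dependence (Chen and Shao, 2004) involve population moments or worst-case degrees. Without interference, recent finite-sample results include Sandoval et al. (2026), Freidling (2026) and, for binary outcomes, Sudijono, Dobriban and Tchetgen Tchetgen (2026).

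For independent non-negative observations, Vlassis and Thomas (2026) proved the validity of Gaffke's test. Ming et al. (2026b) show that the associated interval has asymptotic Wald length, and Rodríguez (2026) transfers the test to simple random sampling with a correction. Zhu and Duchi (2026) study tests of a mean through a leave-one-out duality. Our proofs are related in spirit, but they remove whole clusters of dependent observations. Ming et al. (2026a) show that, for independent data, a betting parameter may be optimized after seeing the data. Proposition 3.3 is a counterpart of this fact under dependence.

Our tools come from Stein's method. We use the solution of the Stein equation and its classical monotonicity property (Chen, Goldstein and Shao, 2011), together with monotone size-bias couplings (Barbour, Holst and Janson, 1992; Goldstein and Rinott, 1996). Ghosh and Goldstein (2011) derive concentration inequalities from such couplings under a deterministic bound on their jumps.

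Sums such as $\hat\theta$ also include subgraph counts in random graphs. Their upper tails are in general not sub-Gaussian (Janson and Ruciński, 2002), and the idea of deleting clusters appears in Janson and Ruciński (2004). To our knowledge, inequality (1) is new. A limiting case without dependence is an inequality of Bohman (1963) for the Poisson distribution.

### 1.2. Organization of the Article

Section 2 fixes the notation and assumptions. Section 3 states the concentration inequalities and derives confidence intervals for independent assignments. Section 4 treats complete randomization, and Section 5 discusses limitations. The longer proofs are in the appendix.

## 2. Setting

Let $Z=(Z_1,\ldots,Z_p)$ be assignment variables with finitely many values. They may be the treatments of individual units or the coin flips of clusters.

A *cell* $c$ consists of a set $N_c\subseteq[p]$, prescribed values $\omega_c$ for $Z_{N_c}$, and a fixed number $x_c$. This number is observed when $I_c:=\mathbf 1\{Z_{N_c}=\omega_c\}$ equals one. Two cells *overlap*, written $c\sim c'$, if $N_c\cap N_{c'}\ne\emptyset$. They are *compatible* if $\omega_c$ and $\omega_{c'}$ agree on $N_c\cap N_{c'}$. For a finite collection of cells, we set

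$$\pi_c=\mathbb E[I_c],\quad \pi_{cc'}=\mathbb E[I_cI_{c'}],\quad X_c=\frac{I_cx_c}{\pi_c},\quad \hat\theta=\sum_cX_c,\quad \theta=\sum_cx_c .$$

We always require $0<\pi_c<1$. Double sums run over ordered pairs and include the diagonal.

**Assumption 1 (Exposures).** The distribution of $Z$ is known. For each unit $i\in[n]$ and each $k\in\{0,1\}$, there are known $N_{(i,k)}$ and $\omega_{(i,k)}$ such that the outcome of unit $i$ equals a fixed number $Y_i(k)$ whenever $I_{(i,k)}=1$. Cells with the same $k$ are compatible.

In the leading example, $N_{(i,k)}=N_i$ and all entries of $\omega_{(i,k)}$ equal $k$. The estimands are the exposure means $\mu_k=\frac1n\sum_iY_i(k)$ and the global average treatment effect $\tau_n=\mu_1-\mu_0$. If $N_i=\{i\}$, then $\tau_n$ is the usual sample average treatment effect. The next assumption is used only where we say so.

**Assumption 2 (Boundedness).** All $Y_i(k)$ lie in a known interval $[a,b]$ with $a<b$.

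We write $\varphi$ for the standard normal density and $\|y\|=\sum_c|y_c|$. Inequalities between vectors are coordinatewise.

## 3. Independent Assignment

We first state the inequalities in an abstract form, which also serves for complete randomization. We then apply them to independent assignment variables.

### 3.1. Concentration Inequalities

In this subsection, $Z$ is any random element and $X=X(Z)$ is a finite vector with non-negative integrable coordinates. We set $\hat\theta=\|X\|$ and $\theta=\mathbb E[\hat\theta]$.

**Definition.** A *deletion scheme* consists of

- maps $D_c$ that set some coordinates of a vector to zero, where the deleted coordinates may depend on $Z$ and on auxiliary randomness;
- a fixed symmetric matrix $\kappa$ with non-negative entries and positive diagonal;
- a statistic $\hat M=\hat M(Z)\ge0$.

They must satisfy the following conditions.

**(D1)** $\mathbb E\big[\sum_cX_cf(D_cX)\big]\le\theta\,\mathbb E[f(X)]$ for all bounded, measurable, coordinatewise non-decreasing $f\ge0$.

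**(D2)** If $X_c,X_{c'}>0$, then $\mathbb P(D_c\text{ deletes }c'\mid Z)\le\kappa_{cc'}$.

**(D3)** If $X_c>0$, then $\|X\|-\|D_cX\|\le\hat M$ and $(\kappa X)_c\le\hat M$.

The scheme is *exact* if equality holds in (D2), and equality holds in (D1) for all bounded measurable $f\ge0$. In either case, we define $\hat V=X^T\kappa X$.

**Theorem 3.1.** *For an exact deletion scheme and all $z\in\mathbb R$,*

$$\mathbb P\big(\hat\theta-\theta>z\,\hat V^{1/2}+\hat M\big)\le1-\Phi(z).$$

The proof is in Appendix A.1. We insert the Stein solution, scaled by the random factor $\hat V^{1/2}$, into (D1). Deleting coordinates can only decrease $\hat V$, and the scaled solution is monotone in this factor. All errors caused by studentization therefore have a favourable sign, and no concentration of $\hat V$ is needed.

If the scheme is not exact, only monotone functions are allowed in (D1). We then construct a monotone substitute for the Stein solution; see Appendix A.2.

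**Theorem 3.2.** *For any deletion scheme and all $z>0$,*

$$\mathbb P\Big(\hat\theta-\theta>z\,\hat V^{1/2}+\big(z^2+\tfrac32\big)\hat M\Big)\le\beta(z):=\frac{\varphi(z)}{z\,\Phi(z)}.$$

The ratio of $\beta(z)$ to $1-\Phi(z)$ tends to one as $z\to\infty$, and $\beta(2.04)<0.025$.

*Remark.* Theorem 3.2 covers all non-negative integrable variables with a dependency graph. Let $\sim$ be a reflexive symmetric relation such that each $X_c$ is independent of $(X_{c'})_{c'\not\sim c}$, and let $D_c$ delete all $c'\sim c$. For non-decreasing $f$,

$$\mathbb E[X_cf(D_cX)]=\mathbb E[X_c]\,\mathbb E[f(D_cX)]\le\mathbb E[X_c]\,\mathbb E[f(X)].$$

We may thus take $\hat V=\sum_{c\sim c'}X_cX_{c'}$ and $\hat M=\max_{c:X_c>0}\sum_{c'\sim c}X_{c'}$. This includes exposures defined by the fraction of treated neighbours.

For exact schemes, we can drop $\hat M$ at the price of a Chernoff-type tail. The weights may then be trimmed in any data-dependent way.

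**Proposition 3.3.** *For an exact deletion scheme and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\theta\ \ge\ \|y\|-\sqrt{2\log(1/\delta)\,y^T\kappa y}\qquad\text{simultaneously for all }0\le y\le X.$$

The proof in Appendix A.3 justifies choosing the exponential parameter after seeing the data. Such a choice is made without justification in the proof of Theorem 3.3 of Freidling (2026); none of our results relies on that theorem.

Next, we show that the tail in Theorem 3.2 is nearly optimal under its assumptions. The proof is in Appendix A.4.

**Proposition 3.4.** *Fix $z>0$ and $\gamma\ge0$. The supremum of $\mathbb P(\hat\theta-\theta>z\hat V^{1/2}+\gamma\hat M)$ over all vectors with a deletion scheme is at least $\beta(z)/(1+\beta(z))$, which exceeds $1-\Phi(z)$.*

### 3.2. Wald-type Confidence Intervals

We return to the cells of Section 2 and define

$$\kappa_{cc'}=\begin{cases}1-\pi_c\pi_{c'}/\pi_{cc'}&\text{if $c,c'$ are compatible,}\\0&\text{otherwise,}\end{cases}\qquad \hat M=\max_{c:\,X_c>0}\sum_{c'\sim c}X_{c'}, \tag{2}$$

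where an empty maximum is zero.

**Lemma 3.5.** *Suppose that $Z_1,\ldots,Z_p$ are independent and all $x_c\ge0$. Then (2) belongs to a deletion scheme. The scheme is exact if all cells are compatible.*

*Proof.* Let $Z'$ arise from $Z$ by redrawing $Z_{N_c}$ independently. Given $I_c=1$, the vector $Z'$ has the unconditional distribution of $Z$. Let $D_c$ delete every cell $c'$ for which $Z'$ disagrees with $\omega_{c'}$ on $N_c\cap N_{c'}$.

An observed cell that is not deleted is still observed under $Z'$. Hence $D_cX\le X(Z')$, and for non-decreasing $f$,

$$\mathbb E[X_cf(D_cX)]=x_c\,\mathbb E[f(D_cX)\mid I_c=1]\le x_c\,\mathbb E[f(X)].$$

If all cells are compatible and $I_c=1$, redrawing cannot make a new cell observed. Then $D_cX=X(Z')$, and equality holds for every $f$.

Two observed cells $c,c'$ are compatible. The cell $c'$ survives with probability $\prod_{j\in N_c\cap N_{c'}}\mathbb P(Z_j=\omega_{c,j})=\pi_c\pi_{c'}/\pi_{cc'}$, which gives (D2) with equality. Condition (D3) holds because only overlapping cells are deleted and $\kappa_{cc'}\le\mathbf 1\{c\sim c'\}$. ∎

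Lemma 3.5 and Theorem 3.1 prove (1). To obtain confidence intervals, we choose the cell values so that they are non-negative. The following is then immediate from Theorems 3.1 and 3.2.

**Proposition 3.6.** *Suppose that $Z_1,\ldots,Z_p$ are independent and Assumption 1 holds. Let $\alpha\in(0,1)$.*

*(i) Suppose $Y_i(k)\ge a$ for all $i$, and use the $n$ cells with $x_{(i,k)}=Y_i(k)-a$. Then a $1-\alpha$ lower confidence bound for $\mu_k$ is*

$$a+\frac1n\Big(\hat\theta-\Phi^{-1}(1-\alpha)\,\hat V^{1/2}-\hat M\Big).$$

*(ii) Suppose Assumption 2 holds, and let $z$ solve $\beta(z)=\alpha/2$. Let $L^+$ and $L^-$ be the values of $\hat\theta-z\hat V^{1/2}-(z^2+\frac32)\hat M$, computed from all $2n$ cells with*

$$\big(x_{(i,1)},x_{(i,0)}\big)=\big(Y_i(1)-a,\ b-Y_i(0)\big)\quad\text{and}\quad\big(b-Y_i(1),\ Y_i(0)-a\big),$$

*respectively. Then a $1-\alpha$ confidence interval for $\tau_n$ is*

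$$\Big[\frac{L^+}{n}-(b-a),\ \ (b-a)-\frac{L^-}{n}\Big].$$

The bound in (i) loses nothing asymptotically when clusters are small relative to the standard deviation.

**Proposition 3.7.** *Consider a sequence of experiments with independent assignment variables, compatible cells and $x_c\ge0$. Let $V=\operatorname{Var}(\hat\theta)$ and $M_0=\max_c\sum_{c'\sim c}x_{c'}/\pi_{c'}$. If $M_0^2/V\to0$, then $\hat V/V\to1$ and $\hat M/\hat V^{1/2}\to0$ in probability. Moreover, the probability in Theorem 3.1 tends to $1-\Phi(z)$.*

*Proof.* The terms $H_{cc'}=\kappa_{cc'}X_cX_{c'}$ are non-negative, and their sum $\hat V$ has mean $V$. A term $H_{ee'}$ is independent of $H_{cc'}$ unless $e$ or $e'$ overlaps $c$ or $c'$. The sum of all such terms is at most $4M_0^2$, so $\operatorname{Var}(\hat V)\le4M_0^2V$. Together with $\hat M\le M_0$, this proves the first claim.

Every subsequential limit of $(\hat\theta-\theta)/V^{1/2}$ has mean zero, because the second moments are bounded. By Theorem 3.1, it is also stochastically dominated by $\mathcal N(0,1)$. It therefore equals $\mathcal N(0,1)$. ∎

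For illustration, place $n=10^4$ units on a circle. Let each $N_i$ consist of five consecutive units, assign treatments by fair coins, and take $a=0$ and $Y_i(1)=1$. Then $V=83n$ and $\hat M\le288$. The table shows the distance between $\hat\theta/n$ and the 97.5% lower bound.

| Method | Distance |
|---|---|
| Wald bound with the true variance | 0.179 |
| Proposition 3.6(i), in expectation | at most 0.208 |
| Cantelli's inequality with the true variance | 0.569 |
| Hoeffding-type inequality of Janson (2004) | 0.972 |

*Remark.* The coefficient of $\hat M$ in (1) cannot be lowered below $\log2$ for all $z$. Take $n$ non-overlapping cells with $x_c=\pi_c=1-\eta/n$, where $0<\eta<\log2$. All of them are observed with probability tending to $e^{-\eta}>1/2$. On this event, $\hat\theta-\theta=\eta$ and $\hat M=1$, so any coefficient below $\eta$ fails at $z=0$.

### 3.3. Bernstein-type Intervals

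The interval in Proposition 3.6(ii) measures outcomes from the ends of $[a,b]$. It does not become short when the outcomes concentrate around an interior value. To allow centring, we now admit cell values of both signs. Unobserved negative values then matter, so the correction uses a bound on all possible clusters.

Let $\nu_c$ be the number of cells that are incompatible with $c$, and set $K=\kappa+\operatorname{diag}(\nu_c\pi_c)$ with $\kappa$ from (2). We define

$$\hat V_{\rm AS}=\sum_{c,c'}K_{cc'}X_cX_{c'},\qquad \hat Q=\sum_{c,c'}K_{cc'}|X_cX_{c'}| .$$

The first quantity is the conservative variance estimator of Aronow and Samii (2017). It can be negative, and we denote its positive part by $\hat V_{\rm AS}^+$.

**Theorem 3.8.** *Suppose that $Z_1,\ldots,Z_p$ are independent and $|x_c|\le B$ for all $c$, where $B>0$. Set $M=B\max_c\sum_{c'\sim c}1/\pi_{c'}$. For $z\ge3/2$, let $\hat\sigma$ be the smallest $\sigma$ with*

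$$\sigma\ge6\big(z+\tfrac32\big)M\qquad\text{and}\qquad\sigma^2\ge\hat V_{\rm AS}^++\frac{4(z+\frac32)M\hat Q}{\sigma}.$$

*Then*

$$\mathbb P\big(\hat\theta-\theta\ge z\hat\sigma\big)\le\frac{1.03}{z}\,e^{-z^2/2}.$$

The proof is in Appendix A.5. Under Assumptions 1 and 2, we fix $m$ in advance and set $x_{(i,1)}=Y_i(1)-m$ and $x_{(i,0)}=m-Y_i(0)$. Then $\theta=n\tau_n$, and $\hat\theta/n$ extends the $m$-centred estimator of Freidling (2026) to interference. Since $\hat\sigma$ is unchanged when all signs are reversed,

$$\Big[\frac{\hat\theta}{n}\pm2.39\,\frac{\hat\sigma}{n}\Big]$$

is a 95% confidence interval for $\tau_n$.

If $M\hat Q/(\hat V_{\rm AS}^+)^{3/2}\to0$, this interval is asymptotically 22% wider than the Wald interval based on $\hat V_{\rm AS}$. The corresponding figure in Freidling (2026) is 39%, for Bernoulli trials without interference. Our lower-order constants are larger, however, so we do not claim shorter intervals in small experiments of that kind.

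## 4. Completely Randomized Assignment

Now let $Z\in\{0,1\}^n$ be uniform on the vectors with exactly $n_1$ ones, where $0<n_1<n$. Cells that do not overlap are no longer independent, but a deletion scheme still exists.

**Proposition 4.1.** *Suppose all $x_c\ge0$, and let $d=\max_c|N_c|$. Under complete randomization, there is a deletion scheme with*

$$\hat V=\sum_{c\sim c'}X_cX_{c'}+\frac1n\Big(\sum_c|N_c|X_c\Big)^2,\qquad \hat M=2d\max_{j\in[n]}\sum_{c:\,j\in N_c}X_c .$$

*With these quantities, Theorem 3.2 applies. Under Assumptions 1 and 2, the interval of Proposition 3.6(ii) is therefore valid.*

*Proof.* Suppose $I_c=1$, and let $r$ be the number of ones in $\omega_c$. Draw new values on $N_c$ from the marginal distribution of $Z_{N_c}$, and let $r'$ be their number of ones. If $r'>r$, switch $r'-r$ uniformly chosen treated units outside $N_c$ to control. If $r'<r$, switch $r-r'$ uniformly chosen control units outside $N_c$ to treatment. By symmetry, the resulting vector $Z'$ is completely randomized given $I_c=1$.

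Let $D_c$ delete all cells that overlap $c$ or contain a switched unit. Then $D_cX\le X(Z')$, and (D1) follows as in Lemma 3.5.

A given treated unit outside $N_c$ is switched with probability

$$\frac{\mathbb E[(r'-r)_+]}{n_1-r}\le\frac{\mathbb E[r']}{n_1}=\frac{|N_c|}{n}.$$

The same bound holds for control units. Hence (D2) holds with $\kappa_{cc'}=\mathbf 1\{c\sim c'\}+|N_c||N_{c'}|/n$.

Finally, let $W=\max_j\sum_{c:j\in N_c}X_c$. Every deleted cell contains one of at most $2d$ units, so the deleted mass is at most $2dW$. Moreover, $\sum_{c'}|N_{c'}|X_{c'}\le nW$ gives $(\kappa X)_c\le2dW$. This is (D3). ∎

This variance estimator ignores the negative correlations created by the fixed group sizes. It is meant for rare exposures, where its first term, whose mean is at least $\sum_cx_c^2/\pi_c$, is large.

## 5. Discussion

Inequality (1) suggests a simple practice for a single exposure with non-negative outcomes under independent assignment: report $\hat M$ next to the standard error. Subtracting it gives a valid lower bound. If it is small, the Wald lower bound was essentially valid already, and no assumption on the degrees has to be checked.

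Three limitations remain. First, we obtain the exact Gaussian tail only for a one-sided bound on an uncentred total of compatible cells. For centred contrasts, Theorem 3.8 falls short of the Wald multiplier, and we do not treat the Hájek estimator. Second, Proposition 3.4 concerns general deletion schemes. It leaves open whether the tail $1-\Phi(z)$ can be reached for incompatible cells under independent assignment. Third, the neighbourhoods must be known.

Extending Theorem 3.2 to another design requires only a coupling that undoes the conditioning on one exposure while changing few treatments. Finding such couplings for re-randomized and spatially balanced designs would be a useful next step.

## Appendix A. Proofs of Section 3

In A.1–A.3, we assume $\theta>0$, since otherwise $X=0$ almost surely and the claims are trivial. We write $\mathbb E^*$ for expectation given $Z$. For $y\ge0$, let

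$$u(y)=\|y\|-\theta,\qquad v(y)=y^T\kappa y .$$

Both functions are non-decreasing, and $v(y)=0$ only at $y=0$. For a bounded function $f\ge0$, define

$$\mathcal Af=\sum_cX_c\,\mathbb E^*[f(D_cX)]-\theta f(X).$$

By (D1), $\mathbb E[\mathcal Af]\le0$ if $f$ is non-decreasing or the scheme is exact. Each proof constructs a function $f$ together with a pointwise lower bound on $\mathcal Af$.

We use the functions

$$R(t)=\frac{\Phi(t)}{\varphi(t)}=\int_0^\infty e^{st-s^2/2}\,ds,\qquad G(u,v)=\int_0^\infty e^{\lambda u-\lambda^2v/2}\,d\lambda .$$

For $v>0$, we have $G(u,v)=R(u/\sqrt v)/\sqrt v$. The function $G$ is increasing and convex in $u$, and decreasing and convex in $v$. Direct calculation gives

$$R'(t)=1+tR(t),\qquad uG-vG_u=-1,\qquad G_v=-\tfrac12G_{uu},\qquad G(-\theta,0)=1/\theta. \tag{3}$$

### A.1. Proof of Theorem 3.1

Let $q=1-\Phi(z)$ and define

$$F(u,v)=\min\{qG(u,v),\ (1-q)G(-u,v)\},\qquad f(y)=F(u(y),v(y)).$$

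For $v>0$, we have $F(u,v)=g(u/\sqrt v)/\sqrt v$, where $g(t)=qR(t)$ for $t\le z$ and $g(t)=(1-q)R(-t)$ for $t\ge z$. The function $g$ is continuous and bounded, and by (3),

$$g'(t)=tg(t)+q-\mathbf 1\{t>z\}\qquad\text{for }t\ne z. \tag{4}$$

The function $F$ is non-increasing in $v$. Applying this fact at $u=1$ and $u=-1$ shows that $t\mapsto tg(t)$ is non-decreasing. Moreover, $f$ is continuous with $f(0)=q/\theta$ and vanishes at infinity, so it is bounded.

Let $E$ be the event in the theorem. We claim that

$$\mathcal Af\ge\mathbf 1_E-q. \tag{5}$$

If $X=0$, then $E$ does not occur and $\mathcal Af=-q$. Otherwise, set

$$\sigma=\hat V^{1/2},\qquad t=u(X)/\sigma,\qquad \Delta_c=\|X\|-\|D_cX\|.$$

Since $v(D_cX)\le\sigma^2$, we have $f(D_cX)\ge g(t-\Delta_c/\sigma)/\sigma$. Using $\theta=\|X\|-t\sigma$, we obtain

$$\mathcal Af\ge tg(t)-\sum_c\frac{X_c}{\sigma}\,\mathbb E^*\big[g(t)-g(t-\Delta_c/\sigma)\big]. \tag{6}$$

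Consider a cell with $X_c>0$. On $E$, condition (D3) shows that the whole interval $[t-\Delta_c/\sigma,\,t]$ lies above $z$. Hence, whether or not $E$ occurs, (4) and the monotonicity of $sg(s)$ give

$$g'(s)\le tg(t)+q-\mathbf 1_E$$

for almost all $s$ in this interval.

Equality in (D2) gives $\sum_cX_c\mathbb E^*[\Delta_c]=\sigma^2$. The sum in (6) is therefore at most $tg(t)+q-\mathbf 1_E$. This proves (5), and taking expectations yields $\mathbb P(E)\le q$. ∎

### A.2. Proof of Theorem 3.2

Define

$$F(u,v)=\min\Big\{G(u,v),\ \frac{R(z)}{\sqrt v}\Big\},\qquad f(w)=\max_{0\le y\le w}F(u(y),v(y)).$$

The function $F$ is non-decreasing in $u$ and non-increasing in $v$, and it equals $G$ when $u\le z\sqrt v$. The map $y\mapsto F(u(y),v(y))$ is continuous and vanishes at infinity. Thus $f$ is well defined, bounded and non-decreasing.

Set $\gamma=R''(z)/R(z)=1+z^2+z/R(z)$. Since $z/R(z)\le2\varphi(1)<\frac12$, we have $1\le\gamma\le z^2+\frac32$. Write $u=u(X)$ and $v=v(X)$, and let $E=\{u>z\sqrt v+\gamma\hat M\}$. Because $\beta(z)=1/(zR(z))$, it suffices to show that

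$$\mathcal Af\ge zR(z)\,\mathbf 1_E-1. \tag{7}$$

*Step 1: a bound that holds everywhere.* Let $y\le X$ attain the maximum in $f(X)$, and write $u_*=u(y)$ and $v_*=v(y)$. We have $u_*\le z\sqrt{v_*}$, because otherwise shrinking $y$ slightly would increase $F$. Hence $f(X)=G(u_*,v_*)$. From now on, $G$ and its derivatives without arguments are evaluated at $(u_*,v_*)$.

Let $\Delta_c=\|y\|-\|D_cy\|$. By (D2), $\sum_cy_c\mathbb E^*[\Delta_c]\le v_*$. We split

$$\mathcal Af=A_*+\sum_c(X_c-y_c)\,\mathbb E^*[f(D_cX)],\qquad A_*:=\sum_cy_c\,\mathbb E^*[f(D_cX)]-\theta G. \tag{8}$$

Since $D_cy\le D_cX$ and $v(D_cy)\le v_*$, convexity in $u$ gives

$$f(D_cX)\ge G(u_*-\Delta_c,v_*)\ge G-\Delta_cG_u .$$

Consequently, $A_*\ge u_*G-v_*G_u=-1$. This proves (7) outside $E$.

*Step 2: the event $E$.* Suppose that $E$ occurs, and let $h=R(z)/\sqrt v$. For every cell with $X_c>0$, condition (D3) gives

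$$u(D_cX)\ge u-\hat M\ge z\sqrt v. \tag{9}$$

It follows that $f(D_cX)\ge F(z\sqrt v,v)=h$, and likewise $G=f(X)\ge h$. Since $\|X-y\|=u-u_*$, the decomposition (8) yields

$$\mathcal Af\ge A_*+(u-u_*)h. \tag{10}$$

If $u_*\le\gamma\hat M$, then $u-u_*\ge z\sqrt v$. In this case, (7) follows from (10) and $A_*\ge-1$.

*Step 3: replacing the deleted mass.* It remains to treat $u_*>\gamma\hat M$ on $E$. By (9) and $u_*\le z\sqrt v$, we have $\|D_cy\|\le\|y\|\le\|D_cX\|$. We can therefore choose a vector $w$ with

$$D_cy\le w\le D_cX\qquad\text{and}\qquad\|w\|=\|y\|.$$

The difference $w-D_cy$ has mass $\Delta_c$ and is supported on cells with $X_{c'}>0$. By (D3),

$$v(w)=v(D_cy)+(w-D_cy)^T\kappa\,(w+D_cy)\le v_*+2\hat M\Delta_c .$$

Convexity in $v$ and (3) now give

$$f(D_cX)\ge G(u_*,\,v_*+2\hat M\Delta_c)\ge G-\hat M\Delta_cG_{uu}.$$

With $t=u_*/\sqrt{v_*}\le z$, we obtain

$$A_*\ge u_*G-\hat Mv_*G_{uu}=G\Big(u_*-\hat M\,\frac{R''(t)}{R(t)}\Big).$$

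The ratio $R''(t)/R(t)$ is the second moment of the density proportional to $e^{st-s^2/2}$ on $(0,\infty)$. It increases in $t$ and is thus at most $\gamma$. Hence $A_*\ge h(u_*-\gamma\hat M)$, and (10) gives

$$\mathcal Af\ge h(u-\gamma\hat M)\ge zR(z).$$

This completes the proof of (7). ∎

### A.3. Proof of Proposition 3.3

For $\lambda\ge0$, define

$$e_\lambda(w)=\max_{0\le y\le w}\exp\big(\lambda u(y)-\lambda^2v(y)/2\big).$$

This function is non-decreasing in $w$ and locally Lipschitz in $\lambda$. Let $y$ be a maximizer for $w=X$, and set $\Delta_c=\|y\|-\|D_cy\|$. Using $D_cy$ as a candidate gives $e_\lambda(D_cX)\ge e_\lambda(X)(1-\lambda\Delta_c)$. Since $X\ge y$, condition (D2) implies

$$\mathcal Ae_\lambda\ge e_\lambda(X)\big(u(y)-\lambda v(y)\big)=\partial_\lambda e_\lambda(X).$$

The equality holds wherever the derivative exists, because the exponential at the fixed vector $y$ is a smooth minorant that touches at $\lambda$.

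Fix $\Lambda<\infty$ and define

$$T(w)=\Lambda\wedge\inf\{\lambda\ge0:e_\lambda(w)\ge1/\delta\},\qquad f(w)=\int_0^{T(w)}e_\lambda(w)\,d\lambda .$$

The function $f$ is bounded by $\Lambda/\delta$. Since $T(D_cX)\ge T(X)$, integrating the previous inequality gives $\mathcal Af\ge e_{T(X)}(X)-1$. The scheme is exact, so $\mathbb E[e_{T(X)}(X)]\le1$. Letting $\Lambda\to\infty$ shows that

$$\mathbb P\Big(\sup_{\lambda\ge0}e_\lambda(X)>1/\delta\Big)\le\delta .$$

If some $y$ violates the claimed inequality, then $u(y)>0$ and $v(y)>0$. The choice $\lambda=u(y)/v(y)$ then gives $e_\lambda(X)>1/\delta$. ∎

### A.4. Proof of Proposition 3.4

Let $z'>z$, $\mu>0$ and $k=\lceil\mu+z'\sqrt\mu\rceil$. Define a random variable $S$ on $\{0,\ldots,k\}$ with probabilities

$$p_j\propto\frac{\mu^j}{j!}\quad\text{for }j<k,\qquad p_k=\frac{\mu}{k-\mu}\,p_{k-1}.$$

Then $jp_j=\mu p_{j-1}$ for $1\le j<k$, and $kp_k=\mu(p_{k-1}+p_k)$. For every function $h$, this implies

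$$\mathbb E[S\,h(S-1)]=\mu\,\mathbb E\big[h(\min\{S,k-1\})\big].$$

In particular, $\mathbb E[S]=\mu$.

Let $X$ be the indicator vector of a uniformly chosen subset of $[k]$ of size $S$. Let $D_c$ delete only $c$, let $\kappa$ be the identity matrix, and set $\hat M=1$. For non-decreasing $f$, the average $h(j)$ of $f$ over subsets of size $j$ is non-decreasing in $j$. The last display thus gives (D1). Conditions (D2) and (D3) are immediate.

For large $\mu$, the event $\{S=k\}$ implies $\hat\theta-\theta>z\hat V^{1/2}+\gamma\hat M$. By the local and the ordinary central limit theorem for the Poisson distribution,

$$p_k\to\frac{\varphi(z')/z'}{\Phi(z')+\varphi(z')/z'}=\frac{\beta(z')}{1+\beta(z')}\qquad\text{as }\mu\to\infty .$$

Letting $z'\downarrow z$ proves the lower bound. It exceeds $1-\Phi(z)$ because $\varphi(z)>z(1-\Phi(z))$. ∎

### A.5. Proof of Theorem 3.8

The proof is a variant of the method of mixtures (de la Peña, Lai and Shao, 2009), in which we flatten the exponential function above a threshold. Let $u=\hat\theta-\theta$ and $\ell_0=(z^2-\frac94)/2\ge0$. Define

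$$\psi(\ell)=\int_{-\infty}^\ell e^{\ell_0-|r-\ell_0|}\,dr .$$

Then $\log\psi'$ is 1-Lipschitz, $\psi(0)=1$, and

$$\psi(\ell)-\psi'(\ell)=2e^{\ell_0}\big(1-e^{\ell_0-\ell}\big)_+ . \tag{11}$$

For $0\le\lambda\le1/(6M)$, set $s=\lambda M$ and

$$\ell=\ell_\lambda(Z)=\lambda u-\tfrac12\lambda^2\hat V_{\rm AS}^+-2\lambda^3M\hat Q .$$

*Step 1: local changes of $\ell$.* Incompatible cells overlap. For every assignment and every $c$, we therefore have

$$\sum_{c'}K_{cc'}|X_{c'}|\le\sum_{\substack{c'\sim c\\ \text{compatible}}}\frac{B}{\pi_{c'}}+\nu_cB\le M .$$

Take two assignments with vectors $X$ and $X'$. We apply the identity $X'^TKX'-X^TKX=(X'-X)^TK(X'+X)$ to these vectors and to their absolute values. The positive part and the absolute value are 1-Lipschitz, so

$$\ell'-\ell=\lambda\sum_c(X'_c-X_c)(1+\xi_c),\qquad|\xi_c|\le\eta:=s+4s^2 . \tag{12}$$

If the assignments differ only on $N_c\cup N_{c'}$, then $\|X'-X\|\le2M$. In this case, $|\ell'-\ell|\le\zeta:=2s(1+\eta)$.

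The function $s\mapsto(1+\eta)e^\zeta$ is convex, equals $1$ at $s=0$, and is below $2$ at $s=1/6$. Hence

$$(1+\eta)e^{\zeta}\le1+6s,\qquad(1-\eta)e^{-\zeta}\ge1-\eta-\zeta\ge1-6s . \tag{13}$$

*Step 2: a differential inequality.* Let $Z^c$ arise from $Z$ by overwriting $Z_{N_c}$ with $\omega_c$. Its distribution is that of $Z$ given $I_c=1$. Define

$$J_{cc'}=\frac{I_{c'}(Z^c)-I_{c'}(Z)}{\pi_{c'}} .$$

This variable depends only on $Z_{N_{c'}}$. For compatible cells, it is non-negative with mean $\pi_{cc'}/(\pi_c\pi_{c'})-1$. For incompatible cells, it is non-positive with mean $-1$.

By the mean value theorem and (12),

$$\mathbb E[u\,\psi(\ell)]=\sum_cx_c\,\mathbb E\big[\psi(\ell(Z^c))-\psi(\ell(Z))\big]=\lambda\sum_{c,c'}x_cx_{c'}T_{cc'},$$

where

$$T_{cc'}=\mathbb E\big[J_{cc'}(1+\xi_{cc'})\,\psi'(\tilde\ell_c)\big].$$

Here $|\xi_{cc'}|\le\eta$, and $\tilde\ell_c$ lies between $\ell(Z)$ and $\ell(Z^c)$.

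Fix the assignment variables outside $N_c\cup N_{c'}$. As the remaining variables vary, all values of $\ell$ and $\tilde\ell_c$ lie in one interval of length $\zeta$. The corresponding values of $\psi'$ differ by a factor of at most $e^\zeta$. Moreover, $J_{cc'}$ has constant sign and is independent of the fixed variables. For every event $A$ of positive probability that is determined by $Z_{N_c\cup N_{c'}}$, inequality (13) thus yields

$$T_{cc'}=\rho\,\mathbb E[J_{cc'}]\,\mathbb E[\psi'(\ell)\mid A]\qquad\text{for some }\rho\text{ with }|\rho-1|\le6s .$$

For compatible cells, we take $A=\{I_c=I_{c'}=1\}$ and obtain

$$x_cx_{c'}T_{cc'}\le\kappa_{cc'}\,\mathbb E\big[\psi'(\ell)\big(X_cX_{c'}+6s|X_cX_{c'}|\big)\big].$$

For incompatible cells, we use $|x_cx_{c'}|\le(x_c^2+x_{c'}^2)/2$. Taking $A=\{I_c=1\}$ for the first square and $A=\{I_{c'}=1\}$ for the second gives

$$x_cx_{c'}T_{cc'}\le\frac{1+6s}{2}\,\mathbb E\big[\psi'(\ell)\big(\pi_cX_c^2+\pi_{c'}X_{c'}^2\big)\big].$$

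Summing over all pairs, we arrive at

$$\mathbb E[u\,\psi(\ell)]\le\mathbb E\big[\psi'(\ell)\big(\lambda\hat V_{\rm AS}^++6\lambda^2M\hat Q\big)\big]=\mathbb E[u\,\psi'(\ell)]-\partial_\lambda\mathbb E[\psi(\ell)].$$

*Step 3: integration over $\lambda$.* Since $\psi\ge0$ and $\psi(0)=1$, integrating the last inequality shows that

$$U:=u\int_0^{1/(6M)}(\psi-\psi')(\ell_\lambda)\,d\lambda\qquad\text{satisfies}\qquad\mathbb E[U]\le1 .$$

If $u\le0$, then $\ell_\lambda\le0$ and the integrand vanishes by (11). Hence $U\ge0$.

Now suppose $u\ge z\hat\sigma$, and let $\lambda=(z+r)/\hat\sigma$ with $|r|\le\frac32$. The two conditions defining $\hat\sigma$ ensure that $0\le\lambda\le1/(6M)$ and

$$\ell_\lambda\ge\lambda z\hat\sigma-\tfrac12\lambda^2\hat\sigma^2=\tfrac12(z^2-r^2).$$

Inserting this into (11) gives

$$U\ge2z\,e^{z^2/2-9/8}\int_{-3/2}^{3/2}\big(1-e^{r^2/2-9/8}\big)\,dr\ge0.971\,z\,e^{z^2/2},$$

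where the integral equals $1.4957\ldots$. Since $1/0.971<1.03$, Markov's inequality completes the proof. ∎
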